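# Splitting Gradients Between Online Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding the iterates of several online learners lets the analysis divide the *comparator* among them in hindsight. We ask whether one can divide the *gradients* instead, charging each learner only for the part of each gradient that suits its norm. We give a black-box reduction that plays a weighted median or mean of the iterates. If the pieces are revealed after each round, it loses a constant factor, whatever the number $k$ of learners. On bounded domains it competes with the best splitting in hindsight up to a factor $O(\sqrt{\log k})$. If both the splitting and the size of the comparator are unknown, the optimal factor jumps to $\Theta(\sqrt{k\log\log_k T})$, and under a standard cryptographic assumption no polynomial-time algorithm achieves even a factor polynomial in $k$.

## 1 Online Learning

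In online linear optimization, a learner picks a point $w_t$ in a convex set $W$, sees a vector $g_t$, and pays $\langle g_t,w_t\rangle$. After $T$ rounds its regret against a comparator $u\in W$ is
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$
Suppose we have $k$ algorithms, each designed for its own norm $\|\cdot\|_i$, with regret about $B_i(u)\sqrt{\sum_t\|g_t\|_{i,\star}^2}$. For parameter-free algorithms, $B_i(u)=\tilde O(\|u\|_i)$. Cutkosky [1] observed that the sum of their iterates has regret about
$$\inf_{u=u_1+\dots+u_k}\ \sum_{i=1}^k B_i(u_i)\sqrt{\sum_{t=1}^T\|g_t\|_{i,\star}^2}. \tag{1}$$
Here every algorithm is charged for the whole gradient. This is wasteful when $g_t$ is a superposition of differently structured parts, such as a sparse matrix plus a low-rank matrix plus noise. Each part may be small in one dual norm while their sum is large in all of them.

Since the loss is bilinear, (1) has a mirror image:
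$$\inf_{g_t=g_{t,1}+\dots+g_{t,k}}\ \sum_{i=1}^k B_i(u)\sqrt{\sum_{t=1}^T\|g_{t,i}\|_{i,\star}^2}. \tag{2}$$
Can the same algorithms be combined to achieve (2)?

The answer depends on what the learner knows. The table gives the factor lost, omitting lower-order terms and the logarithm already present in parameter-free bounds.

| | Splitting revealed after each round | Best splitting in hindsight |
|---|---|---|
| Bounded domain | at most $9/2$ | $O(\sqrt{\log k})$, tight up to $\log\log k$ |
| Parameter-free | at most $5/2$ | $\Theta(\sqrt{k\log\log_kT})$ for $T\ge k^{12}$ |

Three of these cases need at most two convex programs per round. The fourth is exponentially more costly in its dependence on $k$, and is computationally hard. By comparison, (1) costs only a $\log k$ inside the usual logarithm. So the symmetry between (1) and (2) breaks down exactly when both the splitting and the comparator's size are unknown.

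Section 2 presents the reduction, and Section 3 gives a scale-free version for bounded domains. Section 4 finds a near-optimal splitting online. Section 5 treats the parameter-free case in hindsight, and Section 6 proves the statistical and computational lower bounds for it.

### 1.1 Definitions and Notation

The domain $W\subseteq\mathbb R^d$ is nonempty, closed and convex. We allow $\|\cdot\|_1,\dots,\|\cdot\|_k$ to be any seminorms whose sum is a norm. The subscripts are labels, and $p$-norms are written $\|\cdot\|_{\ell_p}$. The duals are $\|g\|_{i,\star}=\sup_{\|x\|_i\le1}\langle g,x\rangle\in[0,\infty]$.

A *splitting* writes each $g_t$ as $\sum_i g_{t,i}$ with every $\|g_{t,i}\|_{i,\star}$ finite. For a splitting we put
$$\gamma_{t,i}=\|g_{t,i}\|_{i,\star},\qquad V_i=\sum_{t=1}^T\gamma_{t,i}^2 .$$
It is *bounded* if all $\gamma_{t,i}\le1$. Algorithms are deterministic, and we assume convex programs are solved exactly.

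We use two standard facts. First, call a seminorm *Euclidean* if its square is a quadratic form. On the unit ball of such a seminorm, adaptive gradient descent (run modulo the kernel) has regret at most $2\sqrt2\sqrt{\sum_t\|g_t\|_\star^2}$ [2]. Second, for independent uniform signs $\sigma_t$ and vectors $x_t$ in any normed space [3],
$$\Big(\mathbb E\big\|\textstyle\sum_t\sigma_tx_t\big\|^2\Big)^{1/2}\le\sqrt2\ \mathbb E\big\|\textstyle\sum_t\sigma_tx_t\big\| . \tag{3}$$

## 2 Combining by Consensus

Suppose for now that a splitting of $g_t$ is revealed after round $t$. We would like to send $g_{t,i}$ to algorithm $\mathcal A_i$. The difficulty is that the algorithms propose different points $x_{t,i}$, and we must play a single one. We play a compromise, and add to each loss a correction that pulls the algorithm toward it.

**Lemma 1.** *Let $\phi_i:[0,\infty)\to\mathbb R$ be convex, nondecreasing and differentiable, and let $x_1,\dots,x_k\in\mathbb R^d$. Let $w$ minimize $\sum_i\phi_i(\|x_i-w\|_i)$ over $W$. Put $\delta_i=\|x_i-w\|_i$ and $a_i=\phi_i'(\delta_i)$. Then there are vectors $\lambda_i$ with $\|\lambda_i\|_{i,\star}\le a_i$ such that, for every splitting $g=\sum_ig_i$ and every $u\in W$,*
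$$\langle g,w-u\rangle\le\sum_i\langle g_i+\lambda_i,x_i-u\rangle+\sum_i(\|g_i\|_{i,\star}-a_i)\,\delta_i .$$

*Proof.* By first-order optimality, there are subgradients $\xi_i$ of $\|\cdot\|_i$ at $x_i-w$ such that $\lambda_i=a_i\xi_i$ satisfy $\langle\sum_i\lambda_i,w-u\rangle\ge0$ for all $u\in W$. These subgradients have $\|\xi_i\|_{i,\star}\le1$ and $\langle\xi_i,x_i-w\rangle=\delta_i$. Hence
$$\sum_i\langle g_i+\lambda_i,x_i-u\rangle=\langle g,w-u\rangle+\Big\langle\sum_i\lambda_i,w-u\Big\rangle+\sum_i\big(\langle g_i,x_i-w\rangle+a_i\delta_i\big).$$
Now use $\langle g_i,x_i-w\rangle\ge-\|g_i\|_{i,\star}\delta_i$. ∎

> **Algorithm 1: Consensus Reduction**
>
> **Input:** algorithms $\mathcal A_1,\dots,\mathcal A_k$ and a rule for choosing penalties $\phi_{t,i}$.
>
> For $t=1,\dots,T$:
> 1. Get $x_{t,i}$ from each $\mathcal A_i$.
> 2. Play $w_t\in\operatorname{argmin}_{w\in W}\sum_i\phi_{t,i}(\|x_{t,i}-w\|_i)$. Let $\delta_{t,i},a_{t,i},\lambda_{t,i}$ be as in Lemma 1.
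> 3. Receive $g_t=\sum_ig_{t,i}$.
> 4. Send $z_{t,i}=g_{t,i}+\lambda_{t,i}$ to $\mathcal A_i$.

Summing Lemma 1 over the rounds gives
$$R_T(u)\le\sum_i\Big[R_T^{\mathcal A_i}(u)+\sum_t(\gamma_{t,i}-a_{t,i})\delta_{t,i}\Big],\qquad\|z_{t,i}\|_{i,\star}\le\gamma_{t,i}+a_{t,i}. \tag{4}$$

The simplest choice is $\phi_{t,i}(\delta)=\delta$, which plays a *geometric median* of the iterates. For a bounded splitting the extra terms in (4) are then nonpositive, so the regret is at most the sum of the $k$ regrets. This special case is essentially the constraint reduction of Cutkosky and Orabona [4], applied to the diagonal of the product space.

The median is not adaptive, because its corrections can have norm one even when $g_{t,i}=0$. To repair this we use a Huber penalty and learn its width:
$$\phi_{t,i}'(\delta)=\min\Big(1,\frac{\delta}{y_{t,i}}\Big),\qquad y_{1,i}=\frac\epsilon k,\qquad y_{t+1,i}=y_{t,i}\Big(1+\frac{a_{t,i}^2-\gamma_{t,i}^2}2\Big). \tag{5}$$
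An algorithm that has been corrected too much receives a wider tolerance.

**Theorem 2.** *Suppose that on losses with $\|z_t\|_{i,\star}\le2$, algorithm $\mathcal A_i$ guarantees*
$$R^{\mathcal A_i}_T(u)\le A_i(u)+B_i(u)\sqrt{\textstyle\sum_t\|z_t\|_{i,\star}^2}\qquad\text{for all }u\in W,$$
*where $A_i$ and $B_i$ are any nonnegative functions. Then for every bounded revealed splitting, Algorithm 1 with (5) guarantees*
$$R_T(u)\le\epsilon+\sum_{i=1}^k\Big[A_i(u)+\tfrac52B_i(u)\sqrt{V_i}+2B_i(u)\sqrt{\log(e+kB_i(u)/\epsilon)}\Big].$$

*Proof.* Fix $i$ and drop it from the notation. If $\delta_t\le y_t$, then $\delta_t=y_ta_t$. Otherwise $a_t=1\ge\gamma_t$. In both cases
$$(\gamma_t-a_t)\delta_t\le y_ta_t(\gamma_t-a_t)\le\tfrac12y_t(\gamma_t^2-a_t^2)=y_t-y_{t+1}.$$
Put $\Lambda=\sum_ta_t^2$, $y=y_{T+1}>0$ and $B=B(u)$. The bracket in (4) is at most
$$A(u)+B\sqrt V+B\sqrt\Lambda+\epsilon/k-y .$$
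If $B=0$ we are done, so assume $B>0$. Since $a_t,\gamma_t\in[0,1]$,
$$\log\frac{y_{t+1}}{y_t}\ge\log\Big(1+\frac{a_t^2}2\Big)+\log\Big(1-\frac{\gamma_t^2}2\Big)\ge0.4\,a_t^2-0.7\,\gamma_t^2 .$$
With $L=\log(e+kB/\epsilon)\ge1$, we also have $\log(y/y_1)\le L+y/B$. Therefore $\Lambda\le2V+3(L+y/B)$, and
$$B\sqrt\Lambda\le B\sqrt{2V}+\sqrt3\,B\Big(\sqrt L+\frac y{2B}\Big)\le B\sqrt{2V}+2B\sqrt L+y .$$
Substitute this, use $1+\sqrt2\le5/2$, and sum over $i$. ∎

If the base algorithms are parameter-free, with $A_i(0)=\epsilon/k$ and $B_i(0)=0$, then $R_T(0)\le2\epsilon$. The combination is thus parameter-free and can itself be used in (1). The idea of learning a scalar whose winnings cancel a square-root term comes from the optimistic reduction in [1].

The gain over (1) can be polynomial in the dimension. Let $d$ be a power of $4$, index coordinates by $\mathbb F_2^{\log_2d}$, and let $F$ be the orthogonal Hadamard transform. Take a subspace $E$ of size $\sqrt d$ and put $u=d^{-1/4}\mathbf 1_E$, so that $Fu=d^{-1/4}\mathbf 1_{E^\perp}$. Let $T\ge d$ be a multiple of $2\sqrt d$. Let the gradients cycle, with arbitrary signs, through $e_j$ for $j\in E$ and $Fe_j$ for $j\in E^\perp$.

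Each $p$-norm bound and each per-coordinate bound of [1], in either basis, is at least $\langle x,u\rangle\sqrt{T/2}$ at a comparator $x$. Combining all of them through (1) therefore gives no bound below $\sqrt{T/2}$ at $u$. Now use the two norms $\|v\|_{\ell_1}$ and $\|Fv\|_{\ell_1}$, and give each gradient to the basis in which it is flat. Both norms of $u$ equal $d^{1/4}$ and every nonzero piece has dual norm $d^{-1/2}$. Theorem 2 gives regret $\tilde O(\epsilon+d^{-1/4}\sqrt T)$.

The closest earlier result is due to Barman, Gopalan and Saha [5]. They handle losses in a Minkowski sum of two known sets by running mirror descent with the sum of two regularizers. Their method needs the regularizers and the sets in advance, and gives a worst-case $\sqrt T$ bound.

## 3 Bounded Domains

On a bounded domain we can remove the additive terms and the bound on the pieces. Call $\mathcal A_i$ *normalized* if its iterates and $W$ lie in the unit ball of $\|\cdot\|_i$, and on every loss sequence
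$$R_T^{\mathcal A_i}(u)\le\sqrt{\textstyle\sum_t\|z_t\|_{i,\star}^2}\qquad\text{for all }u\in W .$$
An algorithm with an extra factor $\beta\ge1$ in this bound becomes normalized when its seminorm is divided by $\beta$.

**Theorem 3.** *Let the $\mathcal A_i$ be normalized. Run Algorithm 1 with $\phi_{t,i}(\delta)=\theta_{t-1,i}\,\delta^2/2$, where $\theta_{t,i}=(\sum_{s\le t}\gamma_{s,i}^2)^{1/2}$. For every revealed splitting and every $u\in W$,*
$$R_T(u)\le\frac92\sum_{i=1}^k\sqrt{V_i}.$$

*Proof.* Drop $i$ again. We have $a_t=\theta_{t-1}\delta_t$ and $\delta_t\le2$. Put $P=\sum_t\theta_{t-1}\delta_t^2$. Then
$$R_T^{\mathcal A}(u)\le\theta_T+\sqrt{\theta_TP}\le\tfrac32\theta_T+\tfrac12P .$$
So the bracket in (4) is at most $\frac32\theta_T+\sum_t(\gamma_t\delta_t-\frac12\theta_{t-1}\delta_t^2)$. A summand with $\theta_t=0$ vanishes. For the others,
$$\gamma_t\delta_t-\tfrac12\theta_{t-1}\delta_t^2\le\gamma_t\delta_t-\tfrac12\theta_t\delta_t^2+2(\theta_t-\theta_{t-1})\le\frac{\gamma_t^2}{2\theta_t}+2(\theta_t-\theta_{t-1})\le3(\theta_t-\theta_{t-1}).$$
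The last step uses $\gamma_t^2=\theta_t^2-\theta_{t-1}^2$. The sum telescopes, and $\theta_T=\sqrt V$. ∎

## 4 Best Splitting in Hindsight

Now suppose that only $g_t$ is revealed. By Theorem 3, it is enough to split the gradients online so that $\sum_i\sqrt{V_i}$ is nearly minimal. We split greedily, and share each round's cost among all $k$ weights so that none falls far behind. This device and its analysis adapt the primal-dual method for online covering [6].

> **Algorithm 2: Online Splitting**
>
> Set $\mu_{0,i}=0$. For $t=1,\dots,T$:
> 1. Choose a splitting of $g_t$ minimizing $\sum_i\nu_{t,i}$, where $\nu_{t,i}=(\mu_{t-1,i}^2+\gamma_{t,i}^2)^{1/2}$.
> 2. Set $c_t=\sum_i(\nu_{t,i}-\mu_{t-1,i})$ and $\mu_{t,i}=\nu_{t,i}+c_t/k$.

**Theorem 4.** *Let the $\mathcal A_i$ be normalized, and feed the output of Algorithm 2 to the algorithm of Theorem 3. For every gradient sequence and every $u\in W$,*
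$$R_T(u)\le18\sqrt{1+2\log(4k)}\ \min_{g_t=\sum_ig^*_{t,i}}\ \sum_{i=1}^k\sqrt{\sum_{t=1}^T\|g^*_{t,i}\|_{i,\star}^2}.$$

*Proof.* Mark quantities belonging to the best splitting with a star. Let $C_t=\sum_{s\le t}c_s$. By induction,
$$\sum_i\mu_{t,i}=2C_t,\qquad\mu_{t,i}\ge C_t/k,\qquad\mu_{T,i}\ge\sqrt{V_i}.$$
Theorem 3 gives $R_T(u)\le9C_T$, so we bound $C_T$. We may assume $C_T>0$.

Let $m_{t,i}$ be the derivative at $\gamma_{t,i}$ of the function $\gamma\mapsto(\mu_{t-1,i}^2+\gamma^2)^{1/2}$ on $[0,\infty)$. Thus $m_{t,i}=\gamma_{t,i}/\nu_{t,i}$ if $\mu_{t-1,i}>0$, and $m_{t,i}=1$ otherwise.

For $s\in[0,1]$, the splitting $(1-s)g_{t,i}+sg^*_{t,i}$ has dual norms at most $(1-s)\gamma_{t,i}+s\gamma^*_{t,i}$. It cannot beat the greedy choice, so letting $s\downarrow0$ gives $\sum_im_{t,i}(\gamma^*_{t,i}-\gamma_{t,i})\ge0$. Convexity gives $\nu_{t,i}-\mu_{t-1,i}\le m_{t,i}\gamma_{t,i}$. Hence
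$$c_t\le\sum_im_{t,i}\gamma^*_{t,i}.$$

Let $\tau$ be the first round with $C_\tau\ge C_T/2$. From round $\tau$ on, every weight lies in $[C_T/(2k),\,2C_T]$. For $t>\tau$,
$$m_{t,i}^2=1-\frac{\mu_{t-1,i}^2}{\nu_{t,i}^2}\le2\log\frac{\mu_{t,i}}{\mu_{t-1,i}} .$$
Together with $m_{\tau,i}\le1$, this gives $\sum_{t\ge\tau}m_{t,i}^2\le1+2\log(4k)$. By Cauchy–Schwarz,
$$\frac{C_T}2\le\sum_{t\ge\tau}c_t\le\sqrt{1+2\log(4k)}\sum_i\sqrt{V_i^*}.\qquad∎$$

Earlier methods for combining algorithms or mirror maps [7, 8, 9] compete with the best single one. This corresponds to the $k$ splittings that give everything to one learner. Theorem 4 competes with all splittings, and its dependence on $k$ is nearly optimal (Appendix A).

**Proposition 5.** *Let $k=2^h\ge4$ and let $T$ be a multiple of $h$. There are a domain and $k$ Euclidean seminorms, each with a normalized algorithm, for which no algorithm satisfies the bound of Theorem 4 with a factor smaller than $\sqrt h/(12\lceil\log_2(2h+2)\rceil)$.*

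As an application, assign one gradient descent learner to each constraint that defines the domain. The resulting bound is close to the empirical Rademacher complexity (Appendix B).

**Corollary 6.** *Let $W=\{u:\langle u,H_iu\rangle\le1\text{ for all }i\le k\}$ be bounded, where $H_i\succeq0$. There is an algorithm that solves two convex programs and takes $k$ projected gradient steps per round, and on every sequence guarantees*
$$\sup_{u\in W}R_T(u)\le O(\log 2k)\cdot\mathbb E_\sigma\sup_{u\in W}\sum_{t=1}^T\sigma_t\langle g_t,u\rangle .$$

The expectation on the right is the average regret of any algorithm on the sequences $(\sigma_tg_t)$, so no bound invariant under sign changes can be smaller than it. The corollary covers every symmetric polytope with $2k$ facets. For polytopes, Foster, Rakhlin and Sridharan [10] obtain a factor of the same order through Burkholder functions, with a randomized strategy and an additive term in $\log T$. Corollary 6 is explicit and deterministic, has no additive term, and allows ellipsoids of any rank.

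## 5 Parameter-Free Splitting in Hindsight

When the sizes $\|u\|_i$ are unknown, the best splitting depends on $u$, so Algorithm 2 has no single objective to pursue. We guess the sizes on a grid and add the iterates of all the guesses, as in [1].

For a comparator $u$ and a bounded splitting, write
$$S=\sum_i\|u\|_i\sqrt{V_i},\qquad M=\sum_i\|u\|_i,\qquad Q=\sum_t\langle g_t,u\rangle^2 .$$
Here $S$ is the target and $M$ is a lower-order term. Minkowski's inequality gives $\sqrt Q\le S$.

Each guess bets a fraction of its wealth and learns that fraction with an inner algorithm, following [4, 11]. As a result, the cost of having many guesses multiplies only $\sqrt Q$, and is separate from the cost of a coarse grid.

**Theorem 7.** *Let $W=\mathbb R^d$. Suppose $\mathcal A_i$ plays in the unit ball of $\|\cdot\|_i$ and has regret at most $\beta\sqrt{\sum_t\|z_t\|_{i,\star}^2}$ against that ball on every sequence, where $\beta\ge1$. Suppose the gradients have a bounded splitting. For any $\epsilon>0$ and $K\ge2$, Algorithm 3 guarantees, simultaneously for every $u$ and every bounded splitting,*
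$$R_T(u)\le\epsilon+9\beta K^2S+2\sqrt{Q\ell}+(2\ell+5\beta K)M,$$
*where*
$$\ell=18\beta+2k\log\big(3+\log_K(kT)\big)+\log\Big(1+\frac{2M+\sqrt Q}\epsilon\Big).$$

> **Algorithm 3: Parameter-Free Splitting**
>
> Let $J=\lceil\log_K(kT)\rceil+1$, $\Gamma=\{K^{-j}:0\le j\le J\}$ and $N=(J+1)^{2k}$.
>
> For each $(r,s)\in\Gamma^k\times\Gamma^k$, create a bettor with wealth $Z_0=\epsilon/N$. Its inner algorithm is that of Theorem 3, with the iterates of a fresh copy of $\mathcal A_i$ multiplied by $r_i$, seminorms $\|\cdot\|_i/(\beta r_i)$, and domain
> $$W_r=\{v:\|v\|_i\le r_i\text{ for all }i,\ \textstyle\sum_i\|v\|_i\le1/2\}.$$
> For $t=1,\dots,T$:
> 1. Each bettor gets $v_t$ from its inner algorithm and proposes $Z_{t-1}v_t$.
> 2. Play the sum of the proposals and receive $g_t$.
> 3. Each bettor sets $Z_t=Z_{t-1}(1-\langle g_t,v_t\rangle)$.
> 4. Each bettor finds a bounded splitting $g_t=\sum_i\hat g_{t,i}$ minimizing $\sum_ir_is_i\|\hat g_{t,i}\|_{i,\star}^2$, and reveals the pieces $\hat g_{t,i}/(1-\langle g_t,v_t\rangle)$ to its inner algorithm.

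For constant $\beta$ and $k\ge2$, the choice $K=2k^{1/4}$ gives
$$R_T(u)\le\epsilon+O\big(S\sqrt\ell+M\ell\big),\qquad\ell=O\Big(k\log(2+\log_kT)+\log\big(1+\tfrac{S+M}\epsilon\big)\Big). \tag{6}$$
For fixed $k$ this achieves (2) up to logarithms, using a polylogarithmic number of bettors.

*Proof of Theorem 7.* For $v\in W_r$ we have $|\langle g_t,v\rangle|\le\sum_i\|v\|_i\le1/2$, so every wealth stays positive. Our total loss is $\epsilon$ minus the total final wealth. Thus, for the final wealth $Z_T$ of any one bettor,
$$R_T(u)\le\epsilon-Z_T-\sum_t\langle g_t,u\rangle. \tag{7}$$
This settles $u=0$. Otherwise fix a bounded splitting and put $1/\eta=2M+\sqrt{Q/\ell}$.

*Choosing the bettor.* Let $r_i$ be the smallest element of $\Gamma$ that is at least $\eta\|u\|_i$. Let $s_i$ be the largest element with $s_i\sqrt{V_i}\le1$. These exist because $\eta M\le1/2$ and $V_i\le T$. They satisfy
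$$\eta u\in W_r,\qquad r_i\le K\eta\|u\|_i+\frac1{KkT},\qquad\frac1{s_i}\le K\sqrt{V_i}+1 .$$
Let $\hat V_i=\sum_t\|\hat g_{t,i}\|_{i,\star}^2$ for this bettor. Step 4 ensures $\sum_ir_is_i\hat V_i\le\sum_ir_is_iV_i$. Using $\sqrt x\le(s_ix+1/s_i)/2$,
$$\sum_ir_i\sqrt{\hat V_i}\le\sum_i\frac{r_i}2\Big(s_iV_i+\frac1{s_i}\Big)\le\sum_ir_i\Big(K\sqrt{V_i}+\frac12\Big)\le\eta\Big(K^2S+\frac{KM}2\Big)+2. \tag{8}$$

*Bounding its wealth.* The function $f_t(v)=-\log(1-\langle g_t,v\rangle)$ is convex on $W_r$. The inner algorithm receives a splitting of $\nabla f_t(v_t)$ whose pieces are the $\hat g_{t,i}$ multiplied by at most $2$. The rescaled base algorithms are normalized, so Theorem 3 gives
$$\sum_t\big(f_t(v_t)-f_t(\eta u)\big)\le9\beta\sum_ir_i\sqrt{\hat V_i}.$$
We have $\sum_tf_t(v_t)=-\log(NZ_T/\epsilon)$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. With (8), these yield
$$-\sum_t\langle g_t,u\rangle\le\frac{\log(NZ_T/\epsilon)+18\beta}\eta+\eta Q+9\beta K^2S+5\beta KM .$$
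Since $1/\eta\le2M+\sqrt Q$,
$$\log(NZ_T/\epsilon)+18\beta\le\eta Z_T+\log\frac N{\eta\epsilon}+18\beta\le\eta Z_T+\ell .$$
Substitute into (7), and use $\ell/\eta+\eta Q\le2M\ell+2\sqrt{Q\ell}$. ∎

## 6 Lower Bounds

The bound (6) contains $\sqrt k$, and Algorithm 3 runs exponentially many bettors. We show that the first is necessary, and that the running time cannot be made polynomial. Both results rest on one observation: $k$ seminorms can describe exponentially many comparators, each of which ignores a different part of the gradient.

**Theorem 8.** *Let $k\ge3$, $T\ge k^{12}$ and $h=\lfloor\log_2(\frac16\log_kT)\rfloor$. There are $k$ Euclidean seminorms, in dimension at most $k\log_kT$, with the following property. For every algorithm there are a gradient sequence, a comparator $u$ and a bounded splitting such that*
$$S\le5\sqrt T,\qquad M\le T^{1/4},\qquad R_T(u)\ge\tfrac14\sqrt{khT}.$$

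On instances with these bounds on $S$ and $M$, taking $\epsilon=\sqrt T$ in (6) gives regret $O(\sqrt{khT})$. The optimal factor is therefore $\Theta(\sqrt{k\log\log_kT})$, including the iterated logarithm.

*Proof.* Put $m=\lfloor(k-1)/2\rfloor\ge k/4$ and $n=2^h\ge2$, so that $k^{n+1}\le T^{1/4}$. We work with $m\times n$ matrices. Let $\mathbf 1_b$ be the indicator of row $b$, and let $\Sigma_b(v)=\langle\mathbf 1_b,v\rangle$. Define
$$\|v\|_0^2=2\Sigma_1(v)^2+2\sum_b\big(\Sigma_b(v)-\Sigma_1(v)\big)^2, \tag{9}$$
and for each row $b$ define
$$\|v\|_{b,+}^2=\sum_{j=1}^nk^{2j}v_{b,j}^2,\qquad\|v\|_{b,-}^2=\sum_{j=1}^nk^{2(n+1-j)}v_{b,j}^2 .$$
If $k$ is even, add the zero seminorm. Since $|\Sigma_b(v)|\le\|v\|_0$, we have $\|\mathbf 1_b\|_{0,\star}\le1$.

*Comparators.* Let $u$ have a single $1$ in each row, in column $j_b$, and zeros elsewhere. Then $\|u\|_0=\sqrt2$, $\|u\|_{b,+}=k^{j_b}$ and $\|u\|_{b,-}=k^{n+1-j_b}$. Hence $M\le k^{n+1}\le T^{1/4}$.

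*Splittings.* Suppose $g$ has entries $\pm1$ in row $b$ and zeros elsewhere. Write
$$g=g_{b,j_b}\mathbf 1_b+g^++g^-,$$
where $g^+$ is supported on the columns $j>j_b$ of row $b$, and $g^-$ on the columns $j<j_b$. Give the three pieces to the seminorms labelled $0$, $(b,+)$ and $(b,-)$.

The entries of $g^\pm$ are at most $2$ in absolute value. Summing a geometric series shows that the dual norm of $g^\pm$ is at most $3/(k\|u\|_{b,\pm})\le1$. So for every comparator above, any sequence of such gradients or zeros has a bounded splitting with
$$S\le\sqrt{2T}+2m\cdot\frac3k\sqrt T\le5\sqrt T .$$

*The adversary.* Identify the columns with $\{\pm1\}^h$. Devote $\tau=\lfloor T/(mh)\rfloor\ge T/(2mh)$ rounds to each pair of a row $b$ and a bit position $l$. In these rounds, row $b$ of $g_t$ is a fresh random sign $\sigma_t$ times the $l$th bit of the column index, and the other rows vanish. Any remaining gradients are zero.

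The learner's expected loss is zero. In hindsight, choose bit $l$ of $j_b$ opposite to the sign of the corresponding sum of the $\sigma_t$. By (3), the expected regret against this comparator is at least
$$mh\sqrt{\tau/2}\ge\tfrac12\sqrt{mhT}\ge\tfrac14\sqrt{khT}.$$
Some realization attains at least this value. ∎

For the computational bound we assume that local pseudorandom generators with polynomial stretch exist. Goldreich's construction [12] is the usual candidate, and Daniely and Vardi [13] base many hardness results for learning on an assumption of this kind.

**Assumption.** For every integer $a\ge2$, there are a constant $q$ and maps $\Phi:\{0,1\}^m\to\{\pm1\}^{m^a}$, one for each large $m$, with two properties. Each output depends on $q$ input bits. No polynomial-size circuit family distinguishes $\Phi(x)$, for uniform $x$, from a uniform string with advantage at least $1/2$ for all large $m$.

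**Theorem 9.** *Under this assumption, there is no constant $c$ and no algorithm running in time $\mathrm{poly}(k,d,T)$ that, given $k$ Euclidean seminorms, guarantees*
$$R_T(u)\le\big(k\log(dT)\big)^c\,(1+S+M)$$
*for every $u$ and every bounded splitting.*

*Proof.* Suppose such an algorithm exists, with $c$ a positive integer. Take $\Phi$ with $T=m^{2c+4}$ outputs, and let output $b$ depend on the set $I_b$ of $q$ input bits. Use coordinates $(b,\alpha)$ with $b\le T$ and $\alpha\in\{0,1\}^{I_b}$, so that $d=2^qT$. Keep the seminorm (9), now with $T$ rows. For each $j\le m$ and $\zeta\in\{0,1\}$ add
$$\|v\|_{j,\zeta}^2=2^{q+2}\sum_{(b,\alpha):\ j\in I_b,\ \alpha_j=\zeta}v_{b,\alpha}^2 .$$
Thus $k=2m+1$. Given a string $y\in\{\pm1\}^T$, run the algorithm on the gradients $g_b$ that have entries $-y_b\Phi_b(\alpha)$ in row $b$ and zeros elsewhere.

For a seed $x$, let $u^x$ be the indicator of the coordinates $(b,x|_{I_b})$. Then $\|u^x\|_0=\sqrt2$, $\|u^x\|_{j,1-x_j}=0$ and $M=O(m\sqrt T)$.

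Split $g_b$ as follows. Give $-y_b\Phi_b(x)\mathbf 1_b$ to the seminorm (9). The remainder has entries of size at most $2$, and vanishes at $\alpha=x|_{I_b}$. Give each other entry $\alpha$ to a seminorm $(j,1-x_j)$ for which $\alpha_j\ne x_j$. For every $y$ and $x$, this is a bounded splitting with $S\le\sqrt{2T}$ at $u^x$.

Let $\mathcal L$ be the algorithm's total loss and $D=(k\log(dT))^c$. If $y=\Phi(x)$, then $u^x$ has total loss $-T$. For large $m$ it follows that
$$\mathcal L\le-T+O(Dm\sqrt T)\le-T/2 .$$
If $y$ is uniform, then $\mathbb E\mathcal L=0$, and the guarantee at $u=0$ says that $\mathcal L\le D$ always. Markov's inequality applied to $D-\mathcal L$ gives $\Pr(\mathcal L\le-T/2)\le2D/T=o(1)$. Testing whether $\mathcal L\le-T/2$ therefore breaks $\Phi$. ∎

## 7 Conclusion

Playing a consensus of the iterates lets online learners share the gradients, much as adding the iterates lets them share the comparator. This is cheap when the splitting is revealed or the size of the comparator is known. When neither holds, it costs $\Theta(\sqrt{k\log\log_kT})$ in regret and, under a cryptographic assumption, superpolynomial time. We have not closed the factor $\log\log k$ between Theorem 4 and Proposition 5, and we do not know whether the factor $\log k$ in Corollary 6 is optimal.

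## A Proof of Proposition 5

We use the binary tree adversary of [14], with one seminorm for each leaf.

Let $W$ be the simplex with coordinates indexed by $\{\pm1\}^h$, and put $P=\lceil\log_2(2h+2)\rceil$. Let $\mathcal I$ be the family of dyadic subintervals of $\{0,\dots,2^{P-1}-1\}$, a range that contains $\{0,\dots,h\}$. Each point lies in $P$ members of $\mathcal I$, and each final segment of the range is a disjoint union of at most $P$ members.

For $\omega,\omega'\in\{\pm1\}^h$, let $p(\omega,\omega')$ be the length of their longest common prefix. Define
$$|v|_\omega^2=\sum_{I\in\mathcal I}\Big(\sum_{\omega':\,p(\omega,\omega')\in I}v_{\omega'}\Big)^2 .$$
The interval $\{h\}$ contributes $v_\omega^2$, so the sum of these seminorms is a norm. On $W$ we have $|v|_\omega\le\sqrt P$. Hence gradient descent is normalized for $\|\cdot\|_\omega=|\cdot|_\omega/(2\sqrt{2P})$. By Cauchy–Schwarz, the indicator $f_l$ of $\{\omega':p(\omega,\omega')\ge l\}$ has $|f_l|_{\omega,\star}\le\sqrt P$.

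The adversary builds $\omega$ in $h$ phases of $T/h$ rounds. In phase $l$ it plays $g_t=\sigma_t\psi_l$, with fresh random signs $\sigma_t$ and
$$\psi_l(\omega')=\omega'_l\,\mathbf 1\{\omega'\text{ begins with }\omega_1,\dots,\omega_{l-1}\}.$$
At the end of the phase it sets $\omega_l$ opposite to the sign of the sum of that phase's $\sigma_t$. The learner's expected loss is zero, so by (3) its expected regret against the vertex $\omega$ is at least $\sqrt{hT/2}$.

On the other hand, $\psi_l=\omega_l(2f_l-f_{l-1})$, so $\|g_t\|_{\omega,\star}\le6\sqrt2\,P$. Giving every gradient to the seminorm $\omega$ is a splitting of value at most $6\sqrt2\,P\sqrt T$. The ratio is at least $\sqrt h/(12P)$. ∎

## B Proof of Corollary 6

Write $|v|_i=\langle v,H_iv\rangle^{1/2}$. Gradient descent on $\{|v|_i\le1\}$ is normalized for $|\cdot|_i/(2\sqrt2)$. Theorem 4 therefore bounds the regret by $O(\sqrt{\log2k})\,S_0$, where
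$$S_0=\min_{g_t=\sum_ig_{t,i}}\sum_i\Big(\sum_t|g_{t,i}|_{i,\star}^2\Big)^{1/2}=\max\Big\{\sum_t\langle g_t,x_t\rangle:\ \sum_t|x_t|_i^2\le1\text{ for all }i\Big\}.$$
The equality holds because the dual of a maximum of seminorms is the infimal convolution of their duals.

We round a maximizer $(x_t)$ with random signs, in the manner of [15]. Put $X=\sum_t\sigma_tx_t$, $G=\sum_t\sigma_tg_t$ and $\|G\|_W=\sup_{u\in W}\langle G,u\rangle$. By Cauchy–Schwarz and (3),
$$S_0=\mathbb E\langle G,X\rangle\le\mathbb E\big[\|G\|_W\max_i|X|_i\big]\le\sqrt2\ \mathbb E\|G\|_W\cdot\big(\mathbb E\max_i|X|_i^2\big)^{1/2}.$$

Fix $i$, and let $\xi$ be a standard Gaussian vector. The eigenvalues $\rho_j$ of $\sum_tH_i^{1/2}x_tx_t^\top H_i^{1/2}$ are nonnegative and sum to at most one. Hence
$$\mathbb Ee^{|X|_i^2/4}=\mathbb Ee^{\langle\xi,H_i^{1/2}X\rangle/\sqrt2}\le\mathbb Ee^{\sum_t\langle\xi,H_i^{1/2}x_t\rangle^2/4}=\prod_j(1-\rho_j/2)^{-1/2}\le\sqrt2 .$$
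Summing over $i$ and applying Jensen's inequality gives $\mathbb E\max_i|X|_i^2\le4\log(2k)$. Thus $S_0\le2\sqrt{2\log(2k)}\ \mathbb E\|G\|_W$, which proves the corollary. ∎
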